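\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\dualp}[1]{\left\langle #1 \right\rangle}
\newcommand{\res}{\kappa}

\begin{document}

\title{Graded Meshes and Nonlinear Approximation Rates for Gradient Descent trained Shallow Neural Networks in $1d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}

  With hand-placed breakpoints, a shallow ReLU network of width $m$ approximates an algebraic singularity like $|x|^\beta$, $-1/2 < \beta < 3/2$, with error $m^{-2}$, whereas uniformly spread breakpoints only give $m^{-\beta-1/2}$. The better rate needs a graded mesh, so that a fixed fraction of the breakpoints has to travel a distance of order one from a uniform initialization. This is out of reach for training guarantees based on linearization.

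  We prove that plain gradient flow, and gradient descent with small steps, find such meshes. For every square integrable semialgebraic or piecewise analytic target $g$, a network with symmetric random initialization and polynomially large output scale has error $O(t^{-2/5} + m^{-2})$ at time $t$. For singular targets, both the rate $m^{-2}$ and the training time $m^5$ are sharp. On every interval of convexity or concavity the mesh assumes the optimal density $|g''|^{2/5}$. In contrast, the same training method does not attain the nonlinear rates uniformly on Besov balls.

\end{abstract}

\section{Introduction}

A main attraction of neural networks is that they are nonlinear approximation methods: in bounds
\begin{equation} \label{eq:approx}
  \inf_\theta \|f_\theta - g\| \lesssim m^{-r}
\end{equation}
for networks $f_\theta$ of width $m$, the rate $r$ can be much larger than for a fixed basis. The classical example is $g(x) = |x|^\beta$ in $L_2([-1,1])$ with $-1/2 < \beta < 3/2$, $\beta \ne 0, 1$. Linear splines on a uniform mesh have the rate $r = \beta + 1/2$, which can be arbitrarily small. Shallow ReLU networks are splines with free knots and have the rate $r = 2$.

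Whether training realizes this advantage is a different question. Gentile and Welper \cite{GW} prove bounds of type \eqref{eq:approx} for gradient flow trained networks in $1d$, with rates below $1/24$. They point out that their neural tangent kernel (NTK) argument cannot compete with free knot splines, because it keeps the breakpoints close to their initial positions. In their experiments with a cusp and a jump, the breakpoints do move and show some adaptation, but the observed rates stay far below the free knot rates.

The difficulty is a global one. If the target is smooth up to finitely many jumps or kinks, it is enough to shift a few breakpoints by about one mesh width. The singularity $|x|^\beta$ requires a graded mesh, for which a fixed fraction of all breakpoints must move by a distance of order one. Along the way, they may collide, leave the domain or get stuck at a poor critical point.

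This paper shows that gradient flow does carry out this redistribution. For all targets with finitely many power singularities and inflection points, including unbounded ones, Theorem \ref{th:main} states that
\[
  \|f_{\theta(t)} - g\| \lesssim t^{-2/5} + m^{-2}.
\]
Thus the trained network is within a constant factor of the best network of the same width, unless $g$ is piecewise affine. We use the architecture of \cite{GW} and train outer weights and biases with the same learning rate, without noise, penalties or projections. Two further choices differ from \cite{GW}: the neurons start in pairs of opposite sign, and the output is scaled by a large power of $m$ instead of $m^{-1/2}$. Both are the standard devices to enforce \emph{lazy} training \cite{COB}. In an under-parametrized problem, however, the lazy phase leaves a residual, and we show that this residual drives a second phase in which the mesh adapts. Whether the same rate holds for the scale $m^{-1/2}$ remains open.

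Section \ref{sec:main} states the results, an abstract variant and an outline of the argument. The abstract variant is proven in Section \ref{sec:proof-abstract} and the main results in Section \ref{sec:proof-main}. Section \ref{sec:auxiliary} collects two lemmas on affine approximation.

\paragraph{Literature Review}

\begin{itemize}

  \item \emph{Approximation:} Graded meshes for algebraic singularities go back to \cite{Rice}, and the asymptotically optimal knot density and error are found in \cite{BH,BS}. The survey \cite{DeVore} describes free knot rates in terms of Besov spaces, and \cite{DHP,Suzuki} contain corresponding results for neural networks. These results do not involve training.

  \item \emph{Optimization:} The NTK argument \cite{JGH,DZPS} compares a network with its linearization. The role of the output scale and the symmetric initialization are discussed in \cite{COB}. The convergence theorem for under-parametrized lazy training in that paper assumes a Jacobian of locally constant rank, which fails at a symmetric initialization. Mean field theory \cite{CB,CCCF,GB} allows large weight changes and describes finite networks through their infinite width limit. Kernel and adaptive regimes of univariate networks on finitely many samples are compared in \cite{Williams}. Outside of machine learning, \cite{Baines} derives the optimality conditions and iterative methods for discontinuous piecewise linear fits with movable nodes, and \cite{CGI} studies a related gradient flow for the quantization of measures.

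  \item \emph{Approximation and Optimization:} The results of \cite{GW} are extended to deep networks and to gradient descent in \cite{W23,W24}, again by linearization. Greedy algorithms \cite{SX} and optimization over weight distributions \cite{W26} yield nonlinear approximation bounds by other training methods. The paper \cite{JR} treats piecewise linear targets.

  Two papers are closest to ours. Welper \cite{Wcrit} shows that sufficiently resolved critical points of a shallow $1d$ network satisfy the error bounds of adaptive approximation on subdomains where the target is convex or concave. This describes the landscape and leaves open where training leads. Marion and Berthier \cite{MB} prove that a two-timescale flow with steep sigmoids recovers piecewise constant targets; there, only the neurons next to a jump move. Our heuristic reduction to a flow of the knots is of the same kind as theirs.

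\end{itemize}

\section{Problem Setup and Main Result}
\label{sec:main}

\subsection{Notations}

We write $D = [-1,1]$ and $\sigma(x) = \max\{x,0\}$. The norms of $L_2(D)$, $L_2(I)$ and Euclidean space are $\|\cdot\|$, $\|\cdot\|_I$ and $|\cdot|$. For an interval $I = (y,y')$, we denote by $Q_I u$ the difference between $u$ and its best affine approximation in $L_2(I)$, and we set $[F]_I := F(y'-) - F(y+)$.

Generic constants $c$, $C$ and the constants in $\lesssim$, $\sim$ and $O(\cdot)$ may depend on the target $g$. They never depend on the width $m$, the scale $\alpha$ or the time $t$. In all proofs, $m$ is sufficiently large.

\subsection{Shallow Neural Network}

\paragraph{The Neural Network}

For even $m$ and a fixed scale $\alpha > 0$, we consider
\begin{equation} \label{eq:nn}
  f_\theta(x) := \alpha \sum_{r=1}^m a_r \sigma(x - b_r)
\end{equation}
with trainable weights $\theta = (a,b) \in \real^{2m}$.

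\paragraph{Loss Function}

With the residual $\res := f_\theta - g$, the loss is $L(\theta) := \frac{1}{2} \|\res\|^2$. As in \cite{GW}, this is the infinite sample limit, so that the problem is under-parametrized.

\paragraph{Gradient Flow}

We draw $m/2$ independent uniform points from $D$, sort them as $\xi_1 < \dots < \xi_{m/2}$ and place two neurons of opposite sign at each:
\begin{align} \label{eq:init}
  b_{2j-1}(0) & = b_{2j}(0) = \xi_j, & a_r(0) & = (-1)^r.
\end{align}
In particular $f_{\theta(0)} = 0$. We train by gradient flow or by gradient descent,
\begin{align*}
  \dot{\theta} & = - \nabla L(\theta), & \theta^{k+1} & = \theta^k - \gamma \nabla L(\theta^k).
\end{align*}
The two neurons of a pair are not tied together during training. Since $L$ is nonnegative and continuously differentiable, the flow has global solutions. They are unique if $g$ is bounded; otherwise, our results apply to every solution.

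\paragraph{Smoothness}

We say that $g$ is of \emph{power type} if there is a finite set $Z \subset D$ with $\pm 1 \in Z$ such that on every component $J$ of $D \setminus Z$, called a \emph{piece}, one of the following holds.
\begin{itemize}
  \item $g$ is affine on $J$.
  \item $g \in C^3(J)$, $g''$ has no zero in $J$, and for each endpoint $z$ of $J$ there are an affine function $g_0$, a number $B \ne 0$ and an exponent $\beta > -1/2$, $\beta \ne 0, 1$, with
  \begin{align} \label{eq:power}
    \frac{d^k}{dx^k} \left( g - g_0 - B |x-z|^\beta \right) & = o\left( |x-z|^{\beta - k} \right), & k & = 0, \dots, 3,
  \end{align}
  as $x \to z$ in $J$.
\end{itemize}
No continuity is required across $Z$. We denote by $\nu \in [0, 1/2)$ the smallest nonnegative number such that all exponents satisfy $\beta \ge -\nu$. Bounded targets have $\nu = 0$.

The class contains all functions that are analytic on finitely many closed subintervals covering $D$. By Puiseux expansion, it also contains all semialgebraic functions in $L_2(D)$. In both cases, one adds the isolated zeros of $g''$ to $Z$. In particular, the Gaussian, the cusp $1 - \sqrt{|x|}$ and the step from the experiments in \cite{GW} are of power type.

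\paragraph{Main Result}

\begin{theorem} \label{th:main}
  Let $g$ be of power type and $K := 48/(1-2\nu)$. There are constants $C$ and $m_0$, depending only on $g$, such that for all even $m \ge m_0$ and all $\alpha \ge m^K$, with probability at least $1 - 1/m$, the gradient flow satisfies
  \begin{align*}
    \|f_{\theta(t)} - g\| & \le C \left( t^{-2/5} + m^{-2} \right) & & \text{for all } t > 0.
  \end{align*}
  The gradient descent iterates $\theta^k$ with step size $\gamma \le \alpha^{-8}$ satisfy the same bound with $t = k\gamma$, as long as $0 < k \gamma \le m^7$.
\end{theorem}

Unless $g$ is piecewise affine, every network of width $m$ has error $\gtrsim m^{-2}$, see Lemma \ref{lemma:convex}, so that no redundant neurons are needed beyond a constant factor. The linearized network cannot do this. It is piecewise affine on the initial mesh, and with probability at least $3/4$ an interval of length $1/m$ next to a point $z$ with exponent $\beta$ contains no $\xi_j$. Its error is then $\gtrsim m^{-\beta - 1/2}$ at all times.

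The exponent $K$ is not optimized. Polynomially large coefficients in the trained network are unavoidable, since an error $m^{-2}$ for the step requires a slope $\gtrsim m^4$. Up to a change of time, the scale $\alpha$ is equivalent to keeping the normalization $m^{-1/2}$ of \cite{GW} and training on the rescaled target $g / (\alpha \sqrt{m})$.

The first corollary confirms that training leaves the NTK regime, and that the training time $m^5$ cannot be improved.

\begin{corollary} \label{cor:travel}
  In the setting of Theorem \ref{th:main}, assume that some exponent satisfies $\beta < 3/2$, and let $C' > 0$. There is $c > 0$ such that for large $m$, with probability at least $1 - 2/m$, the following holds. If the gradient flow satisfies $\|\res(t)\| \le C' m^{-2}$, then $|b_r(t) - b_r(0)| \ge c$ for at least $cm$ neurons, and $t \ge c m^5$.
\end{corollary}

The second corollary identifies the mesh. We call the components of $(-1,1) \setminus \{b_1, \dots, b_m\}$ \emph{cells}.

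\begin{corollary} \label{cor:mesh}
  With the assumptions and success probability of Theorem \ref{th:main}, assume that $g$ is affine on no piece and set $S_J := \int_J |g''|^{2/5}$. For all $t \in [m^5, m^7]$ outside a set of measure $O(m^6)$, there are numbers $n_J \sim m$ such that the gradient flow satisfies
  \begin{align*}
    \int_I |g''|^{2/5} & = (1 + o(1)) \frac{S_J}{n_J}, &
    \|\res(t)\|^2 & = \frac{1 + o(1)}{720} \sum_J \frac{S_J^5}{n_J^4}
  \end{align*}
  as $m \to \infty$. The first identity holds uniformly for all cells $I$ of length at least $m^{-16}$ that meet a fixed compact subset of the piece $J$.
\end{corollary}

These are the asymptotic mesh and error, including the constant, of the best linear spline with $n_J$ free knots in the piece $J$, see \cite{BH,BS}.

It is suggested in \cite{GW} that a training theory for free knot rates would be based on Besov norms. For $0 < s < 2$ and $1/2 < 1/p < s + 1/2$, the best networks approximate the unit ball of $B^s_{p,p}$ with error $\lesssim m^{-s}$, see \cite{DeVore}. For the initialization \eqref{eq:init}, such a norm cannot replace the structural assumption on $g$.

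\begin{proposition} \label{prop:besov}
  Let $s$ and $p$ be as above. For every even $m$ there is a function $g$ in the unit ball of $B^s_{p,p}$ such that, with probability at least $3/4$, gradient flow satisfies $\|\res(t)\| \ge c\, m^{-s + 1/p - 1/2}$ for all $\alpha$ and $t$. Here $c > 0$ only depends on $s$ and $p$.
\end{proposition}

\begin{proof}
Let $\phi \ne 0$ be smooth, supported in $(0,1)$ and orthogonal to affine functions. For small $c'$, the function $g(x) = c' m^{1/p - s} \phi(mx)$ is in the unit ball. With probability at least $3/4$, no $\xi_j$ lies in $(0,1/m)$. Then $g$ is orthogonal to all partial derivatives of $f_\theta$ at $\theta(0)$, so that the flow is stationary and $\|\res(t)\| = \|g\|$.
\end{proof}

\subsection{Abstract Result}

The proof uses only a growth bound and a dilation inequality for $g$, and it tolerates small errors in the gradient. Let $Z \subset D$ be a finite set with $\pm 1 \in Z$, whose points are at least $\delta > 0$ apart, and let $d(x) := \operatorname{dist}(x,Z)$. For $z \in Z$, let $U_z$ be the closed interval that extends from $z$ over two thirds of each adjacent piece. Note that $|x-z| \le 2 d(x)$ on $U_z$.

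\begin{theorem} \label{th:general}
  Let $0 \le \nu < 1/2$, $c_0 > 0$, $K = 48/(1-2\nu)$ and $\alpha \ge m^K$. Assume that
  \begin{enumerate}

    \item \label{item:growth} $g \in C^2(D \setminus Z)$ and $|g^{(k)}| \lesssim d^{-\nu-k}$ for $k = 0,1,2$.

    \item \label{item:dilation} For $z \in Z$, $y \in U_z$ and every interval $I \subset U_z \cap (y - \delta, y + \delta)$ such that $y = z$ or $y$ lies between $z$ and $I$, possibly as an endpoint of $I$,
    \begin{equation} \label{eq:dilation}
      \left[ (x-y) (Q_I g)^2 \right]_I \ge c_0 \|Q_I g\|_I^2.
    \end{equation}

    \item \label{item:left} $[(x+1) g^2]_I \ge c_0 \|g\|_I^2$ for $I = (-1, -1+\ell)$ and $0 < \ell < \delta$.

    \item \label{item:init} $\theta(0)$ is given by \eqref{eq:init}, where $\xi_{j+1} - \xi_j \ge m^{-3}$ and every subinterval of $D$ of length $\delta/24$ contains at least $\delta m / 500$ of the points $\xi_j$.

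    \item \label{item:flow} $\theta$ is Lipschitz on $[0,m^7]$ and $|\dot{\theta} + \nabla L(\theta)| \le m^{-K}$ almost everywhere.

  \end{enumerate}
  Then, for sufficiently large $m$,
  \begin{align*}
    \|\res(t)\| & \lesssim t^{-2/5} + m^{-2} & & \text{for } 0 < t \le m^7,
    \\
    |\theta(t) - \theta(0)| & \lesssim (1+t)^{1/10} & & \text{for } 0 \le t \le m^5.
  \end{align*}
\end{theorem}

The left hand side of \eqref{eq:dilation} is the derivative of $\|Q_I g\|_I^2$ when $I$ is dilated about $y$. Thus the assumption says that contracting an interval towards $y$ reduces its error at a proportional rate. For $g = |x|^\beta$ and $y = 0$, it is an identity with $c_0 = 2\beta + 1$.

\subsection{Overview of the Proof}

\paragraph{Pairs as Double Knots}

For large $\alpha$, a tiny change in a pair of neurons produces a jump and a kink of any given size. Hence $f_\theta$ is almost the best discontinuous piecewise affine approximation on its mesh, and $\res \approx -q_I := -Q_I g$ on a cell $I$. The center $\xi_j$ of a pair between two cells $I_-$ and $I_+$ moves with a speed that does not depend on $\alpha$:
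\begin{equation} \label{eq:heuristic}
  \dot{\xi}_j \approx \tfrac{1}{4} \left( q_{I_+}(\xi_j)^2 - q_{I_-}(\xi_j)^2 \right).
\end{equation}
Every cell pulls on its endpoints with the \emph{tension} $q_I^2$.

\paragraph{Dilations}

We multiply \eqref{eq:heuristic} by $\xi_j - y$ and sum over consecutive pairs, as in the classical virial identities. By \eqref{eq:dilation}, the loss on these cells is bounded by the velocities and by the tension at the two ends. Among any $N$ consecutive cells there is a small one, with low tension. Cutting the mesh at these cells leads to
\begin{equation} \label{eq:heuristic-gradient}
  L \lesssim N^{-4} + \sqrt{N} \, |\nabla L|.
\end{equation}
This replaces the coercivity of the NTK. It is useful down to $L \sim m^{-4}$, however strong the singularities are.

\paragraph{Distance from the Initial Value}

Inequality \eqref{eq:heuristic-gradient} requires that every part of $D$ retains a fixed fraction of the pairs. This holds while the training path is shorter than $c \sqrt{m}$, which permits motions of order one for a fixed fraction of the neurons. With $N = t^{1/5}$ we obtain $L \lesssim t^{-4/5}$ and a path length $\lesssim t^{1/10}$. Hence the argument can be continued until $t \sim m^5$, which is when the loss reaches $m^{-4}$.

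\paragraph{Collisions}

Near a singularity, pairs can collide and exchange partners, and then \eqref{eq:heuristic} fails. We therefore prove a summed version of \eqref{eq:heuristic} that holds for arbitrary clusters. We also show that a pair stays isolated until it comes close to some $z \in Z$. From then on, it enters \eqref{eq:heuristic-gradient} only through the time derivative of its squared distance to $z$, whose integral has a favorable sign.

\section{Proof of Theorem \ref{th:general}}
\label{sec:proof-abstract}

The proof has the following steps.
\begin{enumerate}
  \item Section \ref{sec:cells}: Describes the residual on each cell.
  \item Section \ref{sec:weights}: Shows that the outer weights stay close to $\pm 1$.
  \item Section \ref{sec:force}: Derives the summed version of \eqref{eq:heuristic}.
  \item Section \ref{sec:isolation}: Excludes collisions away from $Z$.
  \item Section \ref{sec:loss}: Proves a time integrated version of \eqref{eq:heuristic-gradient}.
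  \item Section \ref{sec:combine}: Bounds the path length and the loss.
\end{enumerate}

\subsection{Gradient Flow and Cells}
\label{sec:cells}

We abbreviate $f = f_{\theta(t)}$ and $L(t) = L(\theta(t))$. Let $\eta := m^{-16/(1-2\nu)}$, so that $\eta^3 = m^{-K} \ge 1/\alpha$, and define
\begin{gather*}
  G := |\dot{\theta}| + \eta^3, \qquad
  \Gamma := 1 + G^2, \qquad
  R(t) := \int_0^t G, \\
  \tilde{L}(t) := L(t) + \eta^6 (m^7 - t).
\end{gather*}
Statements that involve $G$ are meant for almost every $t$. Assumption \ref{item:flow} gives $|\nabla L| \le G$ and $\dot{L} \le -\frac{1}{2} |\dot{\theta}|^2 + \frac{1}{2} \eta^6$. Since $L(0) = \frac{1}{2} \|g\|^2$, we obtain
\begin{align} \label{eq:energy}
  \frac{d}{dt} \tilde{L} & \le - \frac{1}{4} G^2, &
  \|f\| & \lesssim 1, &
  \int_0^t \Gamma & \lesssim 1 + t.
\end{align}

The gradient is expressed by the function
\begin{align*}
  W(y) & := - \int_D \sigma(x-y) \res(x) \, dx, &
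  W'(y) & = \int_{D \cap (y,\infty)} \res(x) \, dx.
\end{align*}
It vanishes for $y \ge 1$, is affine for $y \le -1$ and satisfies $W'' = -\res$ in $D$. We have
\begin{align} \label{eq:gradient}
  - \partial_{a_r} L & = \alpha W(b_r), &
  - \partial_{b_r} L & = \alpha a_r W'(b_r).
\end{align}

There are at most $m+1$ cells. We call a cell \emph{short} if its length is less than $\eta$ and \emph{long} otherwise. If all $b_r > -1$, then $f = 0$ on the leftmost cell; we call this cell \emph{inactive} and set $q_I := g$ on it. All other cells are \emph{active} and have $q_I := Q_I g$. Finally, we call $\theta$ \emph{admissible} if
\begin{align*}
  \sum_{r=1}^m |a_r - a_r(0)| & \le \frac{1}{2}, & \min_r b_r & \ge -2.
\end{align*}
For admissible weights, $|f'| \le 2 \alpha m$ and
\begin{align} \label{eq:clamp}
  |W(y)| + |W'(y)| & \lesssim G/\alpha & & \text{at both endpoints $y$ of every active cell.}
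\end{align}
Indeed, this follows from \eqref{eq:gradient} for $y = b_r$ and is trivial for $y = 1$. It holds for $y = -1$ if some $b_r \in [-2,-1]$, because $W$ is affine there.

\begin{lemma} \label{lemma:cells}
  Let $\theta(t)$ be admissible. On every short cell $I$,
  \begin{equation} \label{eq:short}
    \int_I \res^2 + |f' W'| + d \, |g' \res| \, dx \lesssim m^{-13} \Gamma.
  \end{equation}
  On every long cell $I$, with endpoint $y$,
  \begin{align} \label{eq:long}
    \sup_I |\res + q_I| & \lesssim \eta G, &
    \left| f'|_I \right| \left( |W(y)| + |W'(y)| \right) & \lesssim \eta G.
  \end{align}
  Moreover,
  \begin{equation} \label{eq:loss-cells}
    2L = \sum_{I \text{ long}} \|q_I\|_I^2 + O(m^{-12} \Gamma).
  \end{equation}
\end{lemma}

\begin{proof}

Let $d_I := \sup_I d$. We first show that on every cell
\begin{equation} \label{eq:sup}
  \sup_I |f| \lesssim \sqrt{m^3 \Gamma} \, d_I^{-\nu}.
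\end{equation}
On an active cell $I = (y,y')$, we have $\int_I \res = -[W']_I = O(G/\alpha)$, and the mean of $|g|$ is $O(d_I^{-\nu})$ by Lemma \ref{lemma:local}. Since $f(y) + f(y')$ is twice the mean of $f$, it follows that
\begin{align*}
  \big| |f(y')| - |f(y)| \big|
  & = \min \left\{ |f(y') + f(y)|, |f(y') - f(y)| \right\}
  \\
  & \lesssim d_I^{-\nu} + \min \left\{ \frac{G}{\alpha |I|}, \alpha m |I| \right\}
  \le d_I^{-\nu} + \sqrt{m G}.
\end{align*}
On an inactive cell, the left hand side is zero. Given a cell $I$, choose $x \in I$ with $d(x) \ge d_I/2$ and let $J$ be the piece that contains $x$. The middle third of $J$ meets a cell $I^*$ of length $\gtrsim 1/m$, on which $|f| \lesssim \sqrt{m} \|f\| \lesssim \sqrt{m}$. Since $d$ is concave on $J$, all cells $I'$ from $I$ to $I^*$ satisfy $d_{I'} \gtrsim d_I$. Summing the last display over these cells proves \eqref{eq:sup}.

Consequently $|\res| \lesssim \sqrt{m^3 \Gamma} d^{-\nu}$. On an active cell, \eqref{eq:clamp}, \eqref{eq:sup} and Lemma \ref{lemma:local} give
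\begin{align*}
  |W'| & \lesssim \frac{G}{\alpha} + |I| \sqrt{m^3 \Gamma} d_I^{-\nu}, &
  |f'| & \lesssim \min \left\{ \alpha m, \frac{\sqrt{m^3 \Gamma} d_I^{-\nu}}{|I|} \right\},
\end{align*}
and on an inactive cell $f' = 0$. Hence the integrand in \eqref{eq:short} is $\lesssim m^3 \Gamma d^{-2\nu}$. This proves \eqref{eq:short}, because $\int_I d^{-2\nu} \lesssim \eta^{1-2\nu} = m^{-16}$ on short cells.

On an inactive cell, both left hand sides in \eqref{eq:long} vanish. On an active cell, $\res + q_I$ is the best affine approximation of $\res$. The moments $\int_I \res = -[W']_I$ and $\int_I x \res = [W - x W']_I$ are $O(G/\alpha)$, so that on a long cell $|\res + q_I| \lesssim G / (\alpha \eta^2) \le \eta G$. Furthermore $|f'| \lesssim \eta^{-3/2} \|f\|$, which together with \eqref{eq:clamp} gives the second bound. Finally, \eqref{eq:loss-cells} follows from \eqref{eq:short}, \eqref{eq:long} and $\|\res\|_I^2 = \|q_I\|_I^2 + \|\res + q_I\|_I^2$.

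\end{proof}

\subsection{Outer Weights}
\label{sec:weights}

\begin{lemma} \label{lemma:admissible}
  The weights $\theta(t)$ are admissible for all $t \le m^7$.
\end{lemma}

\begin{proof}

By continuity, it suffices to improve both defining inequalities on any interval $[0,T]$ on which they hold.

Since $f$ is $2\alpha m$-Lipschitz and $\|f\| \lesssim 1$, we have $|f(-1)| \lesssim (\alpha m)^{1/3}$. Moreover, $f(-1) = 0$ unless \eqref{eq:clamp} holds at $-1$. As $W'$ is constant to the left of $-1$, we obtain from \eqref{eq:gradient}
\[
  \frac{d}{dt} \frac{1}{2} \sum_r \sigma(-1-b_r)^2
  = - f(-1) W'(-1) + O(\sqrt{m} \eta^3)
  \lesssim m \eta^2 \Gamma.
\]
Integration with \eqref{eq:energy} yields $b_r \ge -1 - C m^4 \eta > -2$.

Next, let $A(x) := \sum_{b_r < x} (a_r - a_r(0))$. From $W(b_r) = - \int_{b_r}^1 W'$ we get
\[
  \frac{d}{dt} \frac{1}{2} |a - a(0)|^2 = - \alpha \int_{-\infty}^1 A W' \, dx + O(\eta^3).
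\]
The region $x < -1$ contributes $O(m^4 \eta G)$, by the bound for the biases and \eqref{eq:clamp}. On every cell, $A$ is constant, $|A| \le 1/2$, and $f'/\alpha - A$ is an integer. This implies $\alpha |A| \le |f'|$. Therefore, a short cell contributes $O(m^{-13} \Gamma)$ by \eqref{eq:short}, and a long cell contributes $- \alpha A [W]_I = O(\eta G)$ by \eqref{eq:long}. In total, the derivative is $O(m^{-12} \Gamma)$. It follows that $|a - a(0)|^2 \lesssim m^{-5}$ and $\sum_r |a_r - a_r(0)| \lesssim m^{-2}$.

\end{proof}

\subsection{Force Balance}
\label{sec:force}

The next lemma does not require that the neurons are still arranged in pairs. The test function $v$ only needs to be defined outside of the long cells. In $[v F]_I$, we evaluate $v$ at the endpoints and $F$ by limits from within $I$, and we read the product as zero at points of $Z$.

\begin{lemma} \label{lemma:force}
  Assume that $v$ vanishes outside of $D$, satisfies $|v| \le 2d$ and is $1$-Lipschitz on the closure of each short cell. Then
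  \[
    \sum_{r=1}^m v(b_r) \dot{b}_r = - \frac{1}{2} \sum_{I \text{ long}} \left[ v q_I^2 \right]_I + O(m^{-12} \Gamma).
  \]
\end{lemma}

\begin{proof}

Let $\Pi := f' W' + \frac{1}{2} \res^2$. At a point $y \in D \setminus Z$, it jumps by $\sum_{b_r = y} \alpha a_r W'(y)$. Since $v$ vanishes on $Z$, equation \eqref{eq:gradient} yields
\[
  \sum_r v(b_r) \dot{b}_r = - \sum_I [v \Pi]_I + O(\sqrt{m} \eta^3),
\]
with a sum over all cells. Within a cell and away from $Z$, we have
\[
  \Pi' = - f' \res + \res (f' - g') = - g' \res.
\]
On a short cell, $v \Pi = O(d^{1-2\nu})$ tends to zero at points of $Z$. Hence $[v \Pi]_I = \int_I v' \Pi - v g' \res \, dx = O(m^{-13} \Gamma)$ by \eqref{eq:short}. On a long cell, \eqref{eq:long} and $|v q_I| \lesssim d^{1-\nu} \le 1$ give $[v \Pi]_I = \frac{1}{2} [v q_I^2]_I + O(\eta \Gamma)$.

\end{proof}

\subsection{Isolation of Pairs}
\label{sec:isolation}

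Let $\epsilon := m^{-1/2}$ and $h := m^{-3}$. Pair $j$ consists of the neurons $2j-1$ and $2j$ and has the center $\xi_j(t) := \frac{1}{2} (b_{2j-1} + b_{2j})$. Let $\tau_j$ be the first time with $d(\xi_j(t)) \le \epsilon$, or $\tau_j = \infty$ if there is none. We call the pair and its neurons \emph{fresh} for $t < \tau_j$ and \emph{stale} for $t \ge \tau_j$.

\begin{lemma} \label{lemma:isolation}
  If $\tau_j > 0$, then for all $t \le \min\{\tau_j, m^5\}$
  \begin{align} \label{eq:isolation}
    b_r & \le \xi_j - h/2 \quad \text{for } r < 2j-1, &
    b_r & \ge \xi_j + h/2 \quad \text{for } r > 2j,
  \end{align}
  and $|b_{2j} - b_{2j-1}| < \eta$.
\end{lemma}

\begin{proof}

Initially \eqref{eq:isolation} holds with $h$ in place of $h/2$. We show that it holds strictly on any interval $[0,T]$, $T \le \min\{\tau_j, m^5\}$, on which it holds. To the left of a point between the two neurons of pair $j$, there are $j-1$ complete pairs and one more neuron. By admissibility, $|f'| \ge \alpha/2$ at this point. Since $\|f\| \lesssim 1$, we conclude $|b_{2j} - b_{2j-1}| \lesssim \alpha^{-2/3} \le \eta^2$. In particular, the two cells $I_-$ and $I_+$ to the left and right of the pair are long.

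Apply Lemma \ref{lemma:force} with $v = \epsilon$ between $I_-$ and $I_+$ and $v = 0$ elsewhere. Dropping the term of $I_-$, which is not positive, gives
\begin{equation} \label{eq:center}
  \dot{\xi}_j \le \frac{1}{4} \sup_{I_+} q_{I_+}^2 + O(m^{-11} \Gamma).
\end{equation}
For $r > 2j$ let $u_r := \sigma(\xi_j + h - b_r) \le h$, and let $\Psi := \frac{1}{2} \sum_{r > 2j} u_r^2$. Then $\Psi(0) = 0$ and
\[
  \dot{\Psi} = \dot{\xi}_j \sum_{r > 2j} u_r - \sum_{r > 2j} u_r \dot{b}_r.
\]
By Taylor's formula and Assumption \ref{item:growth}, every cell $I \subset [\xi_j, \xi_j + h]$ satisfies
\begin{equation} \label{eq:window}
  \sup_I q_I^2 \lesssim h^4 \epsilon^{-5} = m^{-19/2}.
\end{equation}
If some $u_r$ is positive, then $I_+$ is such a cell. Hence, by \eqref{eq:center} and $\sum u_r \le m^{-2}$, the first term of $\dot{\Psi}$ is at most $C m^{-23/2} \Gamma$.

For the second term, apply Lemma \ref{lemma:force} with $v(x) = - \sigma(\xi_j + h - x)$ to the right of $I_+$ and $v = 0$ to the left. By \eqref{eq:window}, the long cells in $[\xi_j, \xi_j + h]$ contribute $O(m^{-23/2})$ in total. A long cell $I = (y,y')$ that contains $\xi_j + h$ contributes $\frac{1}{2} v(y) q_I(y)^2 \le 0$, and all other cells contribute zero.

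Thus $\dot{\Psi} \lesssim m^{-23/2} \Gamma$, and \eqref{eq:energy} gives $\Psi \lesssim m^{-13/2}$. For large $m$ this is less than $h^2/8$, so that all $u_r < h/2$. The argument for $r < 2j-1$ is symmetric.

\end{proof}

\subsection{Bounds for the Loss}
\label{sec:loss}

\begin{lemma} \label{lemma:loss}
  There is a constant $c_1 > 0$ such that for all $T \le m^5$ with $R(T) \le c_1 \sqrt{m}$ and all integers $1 \le N \le c_1 m$
  \[
    \int_0^T L \, dt \lesssim 1 + T N^{-4} + \sqrt{N} R(T).
  \]
\end{lemma}

\begin{proof}

The first four steps take place at a fixed time $t \le T$.

\begin{enumerate}

  \item \emph{Fresh pairs:} We claim that every interval in $D$ of length $\delta/4$ contains the centers of more than $3N$ fresh pairs. It contains an open interval of length $\delta/8$ without points of $Z$, whose middle third initially holds at least $\delta m/500$ centers. The path lengths $l_j := \int_0^T |\dot{\xi}_j|$ satisfy $\sum_j l_j^2 \le R(T)^2$ by Minkowski's inequality. Hence all but $(48 c_1/\delta)^2 m$ of these centers have $l_j \le \delta/48$, so that they remain fresh and within the interval. The claim follows for small $c_1$.

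  \item \emph{Stale pairs:} For a stale pair $j$, let $z_j \in Z$ be the point with $|\xi_j(\tau_j) - z_j| \le \epsilon$. Let pair $i$ be fresh. At time $\tau_j$, the points $\xi_j$ and $z_j$ were on the same side of $\xi_i$. Up to time $t$, the center $\xi_i$ does not cross $z_j$, and by Lemma \ref{lemma:isolation} no neuron crosses pair $i$. Therefore, no fresh pair separates a stale neuron from its point $z_j$. In particular, two consecutive fresh pairs in the same piece enclose a single long cell.

  \item \emph{Cuts and segments:} In each piece, we group the cells between consecutive fresh pairs from left to right into blocks of $N$ cells and ignore the remainder. By the first step, every piece has at least one block. From each block we select a cell that minimizes
  \[
    \mu(I) := \int_I d^{-(3+2\nu)/4} \, dx
  \]
  and call it a \emph{cut}. Since $\nu < 1/2$, we have $\mu(D) < \infty$, so that the sum of $\mu(I)$ over all cuts is $\lesssim 1/N$. By Lemma \ref{lemma:local},
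  \begin{equation} \label{eq:cuts}
    \sum_{I \text{ cut}} \left( \|q_I\|_I^2 + \sup_I d \, q_I^2 \right) \lesssim \sum_{I \text{ cut}} \mu(I)^4 \lesssim N^{-4}.
  \end{equation}
  Removing the cuts from $D$ leaves closed intervals, possibly single points, which we call \emph{segments}. A piece has at most $N$ fresh pairs before its first cut, and fewer than $2N$ between consecutive cuts or after its last cut. Thus a segment $S$ contains at most $3N$ fresh pairs, and $|S| < \delta/4$ by the first step. Hence $S \subset U_z$ for some $z \in Z$, where $z \in S$ if $S$ meets $Z$. Let $y_S$ be the point of $S$ closest to $z$ and define
  \begin{align*}
    v(x) & := x - y_S, & x & \in S,
  \end{align*}
  and $v := 0$ outside of $D$. Then $|v| \le |x-z| \le 2d$ on $S$, and Lemma \ref{lemma:force} applies.

  \item \emph{Force balance:} Every long cell in a segment satisfies $[v q_I^2]_I \ge c_0 \|q_I\|_I^2$. This is Assumption \ref{item:dilation} for active cells and Assumption \ref{item:left} for an inactive one. Together with \eqref{eq:cuts}, \eqref{eq:loss-cells} and Lemma \ref{lemma:force}, we obtain
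  \[
    c_0 L \le - \sum_r v(b_r) \dot{b}_r + C N^{-4} + C m^{-12} \Gamma.
  \]
  The fresh neurons satisfy $\sum v(b_r)^2 \le 6N \sum_S |S|^2 \lesssim N$, so that they contribute $O(\sqrt{N} G)$ to the sum.

  For a neuron $r$ of a stale pair $j$, define
  \[
    \psi_r(b) := \int_{z_j}^b (\pi(x) - z_j) \, dx \ge 0,
  \]
  where $\pi(x)$ is the point of $D$ closest to $x$. We claim that $v(b_r) = \psi_r'(b_r)$. If $b_r \in D$, then by the second step no cut lies between $b_r$ and $z_j$, so that both sides equal $b_r - z_j$. If $b_r \notin D$, then the first two steps imply $z_j = \pi(b_r)$, so that both sides vanish. We arrive at
  \begin{equation} \label{eq:gradient-inequality}
    c_0 L \le - \sum_{r \text{ stale}} \frac{d}{dt} \psi_r(b_r) + C \left( \sqrt{N} G + N^{-4} + m^{-12} \Gamma \right).
  \end{equation}

  \item \emph{Integration:} The functions $\psi_r$ do not depend on time. At time $\tau_j \le T$, the neurons of pair $j$ are within $\epsilon + \eta$ of $z_j$, by Lemma \ref{lemma:isolation} or, if $\tau_j = 0$, by \eqref{eq:init}. Therefore
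  \[
    - \int_{\tau_j}^T \frac{d}{dt} \psi_r(b_r) \, dt \le \psi_r(b_r(\tau_j)) \le 2 \epsilon^2 = \frac{2}{m}.
  \]
  Integrating \eqref{eq:gradient-inequality} over $[0,T]$ and using \eqref{eq:energy} completes the proof. \qedhere

\end{enumerate}

\end{proof}

\subsection{Proof of the Theorem}
\label{sec:combine}

\begin{proof}[Proof of Theorem \ref{th:general}]

Let $T \ge 1$ and $N = \lceil T^{1/5} \rceil$. Since $\tilde{L}$ is decreasing and $T(\tilde{L} - L) \le 1$, whenever Lemma \ref{lemma:loss} applies we have
\begin{equation} \label{eq:step}
  4 T \tilde{L}(T) \le 4 \int_0^T \tilde{L} \, dt \le C_1 \left( T^{1/5} + T^{1/10} R(T) \right).
\end{equation}
By \eqref{eq:energy} and the Cauchy--Schwarz inequality,
\begin{align} \label{eq:length}
  R(t) - R(T) & \le \sqrt{4 (t-T) \tilde{L}(T)}, & t & \ge T,
\end{align}
and likewise $R(1) \lesssim 1$. Choose a constant $\Lambda \ge R(1)$ so large that
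\[
  \Lambda + \sqrt{C_1 (1 + \Lambda)} \le 2^{1/10} \Lambda.
\]
Then choose $0 < c_2 \le 1$ so small that $T \le c_2 m^5$ implies $\Lambda T^{1/10} \le c_1 \sqrt{m}$ and $N \le c_1 m$.

We show by induction that $R(T) \le \Lambda T^{1/10}$ for all $T = 2^k \le c_2 m^5$, $k \ge 0$. This holds for $T = 1$. If it holds for $T$, then Lemma \ref{lemma:loss} applies, and \eqref{eq:step} and \eqref{eq:length} yield
\[
  R(2T) \le \left( \Lambda + \sqrt{C_1 (1 + \Lambda)} \right) T^{1/10} \le \Lambda (2T)^{1/10}.
\]
Thus \eqref{eq:step} gives $\tilde{L}(T) \lesssim T^{-4/5}$ for all these $T$, the largest of which is $\sim m^5$. By monotonicity,
\begin{align} \label{eq:final}
  L(t) \le \tilde{L}(t) & \lesssim t^{-4/5} + m^{-4}, & 0 < t & \le m^7.
\end{align}
Finally, \eqref{eq:length} extends the bound for the path length to $R(t) \lesssim (1+t)^{1/10}$ for all $t \le m^5$.

\end{proof}

\section{Proof of Theorem \ref{th:main}}
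\label{sec:proof-main}

In this section $g$ is of power type. Section \ref{sec:dilation} establishes the dilation inequality, Section \ref{sec:verify} checks the other assumptions of Theorem \ref{th:general}, and Section \ref{sec:corollaries} proves the corollaries.

\subsection{The Dilation Inequality}
\label{sec:dilation}

\begin{lemma} \label{lemma:dilation}
  For sufficiently small $\delta$, Assumption \ref{item:dilation} holds with $c_0 = 1/2 - \nu$.
\end{lemma}

\begin{proof}

Let $q = Q_I g$ and $\nu' := \frac{1}{2} (\nu + \frac{1}{2}) > \nu$, so that $c_0 = 1 - 2\nu'$. If $z$ is in the closure of $I$, then $y = z$, and $(x-y) q^2$ tends to zero at $z$. Hence this function is absolutely continuous. Since $(x-y)(g' - q')$ is affine and thus orthogonal to $q$, we have
\[
  \left[ (x-y) q^2 \right]_I = \|q\|_I^2 + 2 \dualp{q, (x-y) g'}_I.
\]
It remains to show
\begin{equation} \label{eq:dilation-goal}
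  \dualp{q, (x-y) g'}_I \ge - \nu' \|q\|_I^2.
\end{equation}

\emph{Case 1: $I$ lies in one piece.} We may assume that $g$ is not affine there. By \eqref{eq:power}, $(x-z) g'''/g''$ tends to $\beta - 2 \ge -2-\nu$ at $z$. Since $0 \le (x-y)/(x-z) \le 1$, we have
\[
  (x-y) \frac{g'''(x)}{g''(x)} \ge -2 - \nu'
\]
for $x \in I$ in a fixed neighborhood of $z$. On the remaining part of $U_z$ in this piece, $g'''/g''$ is bounded, and the same inequality follows from $|x-y| < \delta$ for small $\delta$. Thus $w := (x-y) g' + \nu' g$ satisfies $w'' g'' \ge 0$ on $I$. Lemma \ref{lemma:convex} gives $\dualp{q,w}_I \ge 0$, which is \eqref{eq:dilation-goal}.

\emph{Case 2: $z$ is an interior point of $I$.} After translation and reflection, $y = z = 0$ and $I = (-\ell_-, \ell_+)$ with $\ell_- \le \ell_+$. All terms $o(\cdot)$ refer to $\ell_+ \to 0$, uniformly in $\ell_-$. Inequality \eqref{eq:dilation-goal} does not change if we subtract an affine function from $g$, so we remove the affine part that belongs to the right piece. Let $g_-$ and $g_+$ be the restrictions of $g$ to the two sides, extended by zero. Each of them either vanishes identically or satisfies
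\begin{align*}
  g_\pm & = (1 + o(1)) B_\pm |x|^{\beta_\pm}, &
  x g_\pm' & = (\beta_\pm + o(1)) g_\pm
\end{align*}
on its side, with $B_\pm \ne 0$ and $\beta_\pm \ge -\nu$. Here $\beta_+ \ne 0, 1$, whereas $\beta_-$ may be $0$ or $1$ because of a jump or kink.

The functions $1$, $x$ and $x^{\beta_+}$ are linearly independent. By scaling and $\ell_- \le \ell_+$, every affine $p$ therefore satisfies
\[
  \|p\|_I \lesssim \|p\|_{(0,\ell_+)} \lesssim \|g_+ - p\|_{(0,\ell_+)} \le \|g - p\|_I.
\]
This is also true if $g_+ = 0$. It follows that $\|g\|_I \lesssim \|q\|_I$, so that errors $o(\|g\|_I^2)$ are negligible in \eqref{eq:dilation-goal}.

If $\beta_- = \beta_+$ or one of $g_\pm$ vanishes, then $x g' = (\beta + o(1)) g$ for a single $\beta \ge -\nu$, and \eqref{eq:dilation-goal} follows. Otherwise, we use that $g_-$ and $g_+$ have disjoint supports and that the affine approximation of $g_+$ is bounded by $C \ell_+^{-1/2} \|g_+\|_I$. This gives
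\[
  \left| \dualp{Q_I g_-, Q_I g_+}_I \right|
  \lesssim \sqrt{\frac{\ell_-}{\ell_+}} \, \|g_-\|_I \|g_+\|_I
  = o(\|g\|_I^2).
\]
For the last step, consider any sequence of intervals. Along a subsequence, either $\ell_-/\ell_+ \to 0$, or $\ell_- \sim \ell_+$ and $\|g_-\|_I / \|g_+\|_I \sim \ell_+^{\beta_- - \beta_+}$ tends to zero or infinity. Consequently,
\begin{align*}
  \dualp{q, x g'}_I
  & = \beta_- \|Q_I g_-\|_I^2 + \beta_+ \|Q_I g_+\|_I^2 + o(\|g\|_I^2)
  \\
  & \ge - \nu \|q\|_I^2 - o(\|g\|_I^2),
\end{align*}
which implies \eqref{eq:dilation-goal} for small $\delta$.

\end{proof}

\subsection{Proof of the Theorem}
\label{sec:verify}

\begin{proof}[Proof of Theorem \ref{th:main}]

We check the assumptions of Theorem \ref{th:general} for small $\delta$ and $c_0 = 1/2 - \nu$.

\begin{enumerate}

  \item \emph{Growth:} This follows from \eqref{eq:power} and $\beta \ge -\nu$.

  \item \emph{Dilation:} This is Lemma \ref{lemma:dilation}.

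  \item \emph{Left boundary:} Near $-1$, either $g = 0$ or $g = (1 + o(1)) B (x+1)^{\beta}$ for some $B \ne 0$ and $\beta \ge -\nu$, possibly $0$ or $1$. In the latter case, $[(x+1) g^2]_I / \|g\|_I^2$ tends to $2\beta + 1 > c_0$ as $\ell \to 0$.

  \item \emph{Initialization:} The probability that two of the points are closer than $m^{-3}$ is at most $\binom{m/2}{2} m^{-3} \le 1/(8m)$. Split $D$ into equal intervals of length between $\delta/96$ and $\delta/48$. Each contains at least $\delta m / 384$ points in expectation. By Hoeffding's inequality, all of them contain at least $\delta m/500$ points with probability $1 - C e^{-cm}$. Every interval of length $\delta/24$ contains one of them.

  \item \emph{Gradient error:} For gradient flow there is nothing to show. For gradient descent, let $\theta(t)$ be the piecewise linear interpolant with $\theta(k\gamma) = \theta^k$. Assume by induction that Assumption \ref{item:flow} holds up to time $k \gamma < m^7$. Then \eqref{eq:energy} holds up to this time, so that $L(\theta^k) \lesssim 1$ and $|\theta^k - \theta^0| \lesssim m^{7/2}$. By \eqref{eq:gradient}, the next step has length $\Delta \lesssim \gamma \alpha m^4$, and along this step $f$ changes by $O(\alpha m^4 \Delta)$. At $\theta^k$, the function $W'$ is bounded and H\"older continuous with exponent $1/2$, with constants $\lesssim \|\res\| \lesssim 1$. Hence, along the step, the gradient \eqref{eq:gradient} changes by
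  \[
    O\left( \alpha m^4 \left( \alpha m^4 \Delta + \Delta^{1/2} \right) \right) = O\left( \alpha^{-3/2} m^{10} \right),
  \]
  which is less than $m^{-K}$.

\end{enumerate}
Theorem \ref{th:general} now gives the error bound for $t \le m^7$. For gradient flow, it extends to all later times because the loss does not increase.

\end{proof}

\subsection{Proof of the Corollaries}
\label{sec:corollaries}

\begin{proof}[Proof of Corollary \ref{cor:travel}]

Let $\beta < 3/2$ be the exponent at $z$, say on its right. For small $\rho$, we have $|g''| \gtrsim \rho^{\beta - 2}$ on $(z + \rho, z + 2\rho)$. If this interval contains $k$ biases, then Lemma \ref{lemma:convex} gives $\|\res\|^2 \gtrsim \rho^{2\beta + 1} (k+1)^{-4}$. Thus $\|\res(t)\| \le C' m^{-2}$ implies $k + 1 \gtrsim m \rho^{(2\beta+1)/4}$. Since $(2\beta + 1)/4 < 1$, we can fix $\rho$ so small that $k \ge 3 \rho m$ for large $m$.

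With probability $1 - e^{-cm}$, at most $2 \rho m$ biases start in $(z, z + 3\rho)$. Hence at least $\rho m$ biases have moved by at least $\rho$. In particular $|\theta(t) - \theta(0)| \gtrsim \sqrt{m}$, and Theorem \ref{th:general} yields $t \gtrsim m^5$.

\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mesh}]

By \eqref{eq:energy} and \eqref{eq:final}, the integral of $G^2$ over $[m^5, m^7]$ is $O(m^{-4})$. Thus $G \le m^{-5}$ outside a set of measure $O(m^6)$. At such times, Lemma \ref{lemma:force} reduces to
\begin{equation} \label{eq:stationary}
  \sum_{I \text{ long}} [v q_I^2]_I = O(m^{-9/2}).
\end{equation}

Let $J_0 \subset J$ be a compact interval that contains the middle third of $J$, and consider the long cells $I$ that meet $J_0$. Since $L \lesssim m^{-4}$, Lemma \ref{lemma:convex} shows that their lengths tend to zero uniformly. With derivatives taken at the midpoint of $I$, Taylor's formula gives
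\[
  q_I = \frac{1}{12} g'' |I|^2 \pm \frac{1}{120} g''' |I|^3 + o(|I|^3)
\]
at the right and left endpoint, respectively. When we multiply $q_I^2$ by $|g''|^{-2/5}$, the first order terms cancel. With $E_I := |I|^4 |g''|^{8/5} / 144$, again at the midpoint, both endpoints $y$ satisfy
\begin{equation} \label{eq:neutral}
  |g''(y)|^{-2/5} q_I(y)^2 = (1 + o(|I|)) E_I.
\end{equation}
For two such cells $I$ and $I'$, we use \eqref{eq:stationary} with $v = c |g''|^{-2/5}$ between them and $v = 0$ elsewhere, where $c$ is a small constant. With $E := \max E_I$, this yields
\[
  E_I - E_{I'} = o(E) + O(m^{-9/2}).
\]
Some cell has length $\gtrsim 1/m$, so that $E \gtrsim m^{-4}$ and $E_I = (1 + o(1)) E$ for all $I$. Then $L \lesssim m^{-4}$ implies $E \lesssim m^{-4}$. Since $144 E_I = (1 + o(1)) (\int_I |g''|^{2/5})^4$, the first claim follows if we define $n_J$ by equality for a long cell closest to the midpoint of $J$.

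On the same cells,
\[
  \|q_I\|_I^2 = \frac{1 + o(1)}{720} |I|^5 |g''|^2 = \frac{1 + o(1)}{720} \left( \frac{S_J}{n_J} \right)^4 \int_I |g''|^{2/5}.
\]
By \eqref{eq:loss-cells}, it remains to show that small neighborhoods of $Z$ are negligible. For $z \in Z$ and $\rho < \delta/2$, we use \eqref{eq:stationary} with $v = x - z$ between the long cells closest to $z - \rho$ and $z + \rho$, and $v = 0$ elsewhere; for $z = \pm 1$, only one side occurs. By Assumptions \ref{item:dilation} and \ref{item:left} and \eqref{eq:neutral}, the long cells in between satisfy
\[
  \sum_I \|q_I\|_I^2 \lesssim \rho \cdot \rho^{-(4+2\nu)/5} m^{-4} + o(m^{-4}) = \rho^{(1-2\nu)/5} m^{-4} + o(m^{-4}).
\]
We let first $m \to \infty$ and then $\rho \to 0$.

\end{proof}

\section{Auxiliary Results}
\label{sec:auxiliary}

\subsection{Convex Functions}

\begin{lemma} \label{lemma:convex}
  Let $I$ be an interval.
  \begin{enumerate}
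    \item If $u, w \in L_2(I)$ are both convex or both concave, then $\dualp{Q_I u, w}_I \ge 0$.
    \item If $g \in C^2(I) \cap L_2(I)$ with $|g''| \ge M > 0$, and $f$ is piecewise affine with $k$ breakpoints in $I$, then $\|f - g\|_I^2 \ge \frac{1}{720} M^2 |I|^5 (k+1)^{-4}$.
  \end{enumerate}
\end{lemma}

\begin{proof}

We may assume that all functions $u$, $w$, $g$ are convex and that $q := Q_I u \ne 0$. Since $q$ is convex with mean zero, $\{q < 0\}$ is a nonempty interval $(x_1, x_2)$. Both endpoints are interior points of $I$, because otherwise $(x - x_2) q$ or $(x - x_1) q$ would have constant sign and integral zero. If $p$ is the secant of $w$ through $x_1$ and $x_2$, then $q (w - p) \ge 0$ on $I$. This proves the first claim.

Applied to $g - M x^2/2$ and $M x^2/2$, it gives
\[
  \|Q_{I'} g\|_{I'}^2 \ge \|Q_{I'} (M x^2/2)\|_{I'}^2 = \frac{M^2 |I'|^5}{720}
\]
for every subinterval $I'$. The sum over a partition into $k+1$ subintervals is smallest for equal lengths.

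\end{proof}

\subsection{Local Approximation}

\begin{lemma} \label{lemma:local}
  Let Assumption \ref{item:growth} of Theorem \ref{th:general} hold. For every interval $I \subset D$, with $d_I = \sup_I d$ and $\mu(I) = \int_I d^{-(3+2\nu)/4}$, we have
  \begin{align*}
    \int_I d^{-\nu} & \lesssim |I| d_I^{-\nu}, &
    \int_I d^{-2\nu} & \lesssim |I|^{1-2\nu}, &
    |Q_I g| & \lesssim d^{-\nu}
  \end{align*}
  and
  \[
    \|Q_I g\|_I^2 + \sup_I d \, (Q_I g)^2 \lesssim \mu(I)^4.
  \]
\end{lemma}

\begin{proof}

For $0 \le \lambda < 1$ we have $\int_I d^{-\lambda} \le \sum_{z \in Z} \int_I |x-z|^{-\lambda} \lesssim |I|^{1-\lambda}$. This gives the second bound, and the first one if $|I| > d_I/2$. If $|I| \le d_I/2$, then $d \ge d_I/2$ on $I$, and the first bound is immediate. The best affine approximation of a function is bounded by a multiple of its mean absolute value, so the first bound implies the third.

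For the last bound, note that $\mu(I)^4 \ge |I|^4 d_I^{-3-2\nu}$. If $|I| \le d_I/2$, Taylor's formula gives $|Q_I g| \lesssim |I|^2 d_I^{-2-\nu}$, and the claim follows. Otherwise, the left hand side is $\lesssim |I|^{1-2\nu} \lesssim |I|^4 d_I^{-3-2\nu}$ by the second and third bounds.

\end{proof}

\end{document}
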